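\documentclass[11pt]{article}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\core}{{\sf core}}
\newcommand{\ex}{{\sf ex}}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Weighted Target Set Selection with Uniformly Random Thresholds:\\ A Constant-Factor Approximation in Expectation\\ on Every Simple Undirected Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the threshold model of influence diffusion, a vertex becomes active once enough of its neighbors are active. Weighted Target Set Selection asks for a cheapest set of vertices whose activation spreads to the whole network. With worst-case thresholds it is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$, even for unit costs. We study the standard random thresholds. The graph and the costs are fixed arbitrarily, each threshold is then drawn independently and uniformly between $1$ and the degree of its vertex, and the thresholds are shown to the algorithm. We give a deterministic polynomial time algorithm that always activates the whole network. On every simple undirected graph and for all nonnegative costs, its expected cost is within an absolute constant factor of the expected optimum. This covers the classical unit-cost problem, and it extends to costs equal to the thresholds. The constant given by our proof is very large.

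\noindent\textbf{Keywords:} Social Networks; Target Set Selection; Random Thresholds; Approximation Algorithms
\end{abstract}

\section{Introduction}
A campaign that relies on word of mouth pays a few people to adopt a product and counts on them to convince everybody else. The basic algorithmic question is whom to pay. Two well-known results point in opposite directions. If the thresholds of the individuals are random and hidden, the expected spread can be maximized within a constant factor \cite{KKT}. If the thresholds are arbitrary and known, the cheapest way of reaching everybody is very hard to approximate \cite{Chen}. Experiments are often run between these two settings: the network is real, while the thresholds are drawn at random and handed to the algorithm \cite{CGRV}. We show that this intermediate problem has a constant-factor approximation in expectation, whatever the graph and the costs are.

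\subsection{The Model}
Throughout, $G=(V,E)$ is a simple undirected graph with $n$ vertices, none of them isolated. We write $d(v)$ for the degree of $v$ and $d_Y(v)$ for the number of its neighbors in $Y\subseteq V$. Each vertex has a threshold $t(v)\in\{1,\dots,d(v)\}$. At the start the vertices of a set $S$ are active. In each later round, every vertex $v$ with at least $t(v)$ active neighbors becomes active and stays so. If all vertices are eventually active, $S$ is a \emph{target set}.

\medskip
{\sc Weighted Target Set Selection (WTSS)}.

{\bf Instance:} A graph $G$, thresholds $t$, and rational costs $c(v)\ge0$.

{\bf Problem:} Find a target set $S$ minimizing $c(S)=\sum_{v\in S}c(v)$.

\medskip\noindent
The case $c\equiv1$ is {\sc Target Set Selection} (TSS). By \emph{random thresholds} we mean that, after $G$ and $c$ are fixed, the $t(v)$ are drawn independently and uniformly from $\{1,\dots,d(v)\}$. We denote by $\OPT$ the optimum of the resulting instance. It is a random variable, and the optimal set may depend on all the thresholds.

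\subsection{Related Works}
Chen \cite{Chen} gave strong evidence that TSS cannot be approximated within $2^{\log^{1-\epsilon}n}$. Feige and Kogan \cite{FK} showed that this factor is NP-hard already on cubic graphs, and Charikar, Naamad and Wirth \cite{CNW} ruled out $n^{1/2-\epsilon}$ under a planted dense subgraph conjecture. The best general ratio reported in \cite{FK} is $O(n/\log n)$. Better ratios are known in special cases. Examples are $O(\Delta)$ for strict majority thresholds and maximum degree $\Delta$ \cite{ABW,FK}, and $w+1$ given a tree decomposition of width $w$ \cite{ER}.

The closest work is that of Cordasco, Gargano, Rescigno and Vaccaro \cite{CGRV}. They studied WTSS together with a version with partial incentives, and computed target sets of cost at most $\sum_v c(v)t(v)/(d(v)+1)$. They tested their algorithm on real networks, with random thresholds among other choices and with $c(v)=t(v)$. For fixed costs and random thresholds, the expectation of their bound is $c(V)/2$ on every graph. This can be far from the optimum, which has order $\sqrt n$ on a complete graph with unit costs.

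When the thresholds are random but hidden, one has the results of Kempe, Kleinberg and Tardos \cite{KKT}, their fractional version \cite{Dem}, refinements for undirected graphs \cite{STY}, and bicriteria algorithms for reaching a given expected spread \cite{GBLV}. There the benchmark does not know the thresholds either, and the analysis rests on submodularity of the expected spread. Submodularity is lost once the thresholds are revealed. Another line of work optimizes on random networks \cite{GS,FKR,CMCF}. We know of no published constant-factor guarantee for known random thresholds on arbitrary graphs, even with unit costs.

\subsection{Our Results}
\begin{theorem}\label{main}
There are absolute constants $\gamma_1,\gamma_2>0$ and a deterministic polynomial time algorithm with the following properties. Given a simple undirected graph $G$, nonnegative costs $c$ and thresholds $t$, it returns a target set $S$ and a number $L$ that depends only on $G$ and $c$. Under random thresholds,
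$$\frac{L}{\gamma_2}\ \le\ \Ex\Big[\min_{S'}\sum_{v\in S'}\frac{t(v)}{d(v)}\,c(v)\Big]\ \le\ \Ex[\OPT]\ \le\ \Ex[c(S)]\ \le\ \gamma_1L,$$
where the minimum is over all target sets $S'$. In particular $\Ex[c(S)]\le\gamma_1\gamma_2\,\Ex[\OPT]$.
\end{theorem}

The discount $t(v)/d(v)$ allows the cost of a vertex to depend on its own threshold.

\begin{corollary}
Suppose that $v$ costs $c_v(t(v))$, for given nonnegative functions $c_v$ such that $c_v(x)$ is nondecreasing and $c_v(x)/x$ is nonincreasing. Under random thresholds, the same ratio $\gamma_1\gamma_2$ between expected cost and expected optimum is achieved in polynomial time. This includes costs equal to the thresholds.
\end{corollary}
\begin{proof}
Apply Theorem \ref{main} with $c(v)=c_v(d(v))$, and note that $c(v)t(v)/d(v)\le c_v(t(v))\le c(v)$.
\end{proof}

The guarantee is a ratio of expectations, and we make no claim about the ratio on a single draw. An averaging step makes our value of $\gamma_2$ astronomically large, although that step plays no role in the algorithm. The proof does not cover directed graphs or weighted edges.

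The algorithm orders the vertices without looking at the thresholds, and then scans them once (Section \ref{alg}). The order comes from writing $c$ as a combination of special weights, which are built from the Green function of a random walk (Section \ref{weights}). For each such weight we bound the cost of the scan from above (Section \ref{upper}) and the cost of every target set from below (Section \ref{lower}) by the same quantity, up to constants.

Several ingredients are borrowed. The decomposition of the costs is the local ratio method of Bar-Yehuda and Even \cite{BE}, which was used with degree-based weights for feedback vertex sets in \cite{BBF}. Lemma \ref{chain} is the live-edge argument of \cite{KKT} in a general form. The lower bound starts from the edge count of Ackerman, Ben-Zwi and Wolfovitz \cite{ABW}. Path reversal, energies and current flows are standard tools for reversible walks \cite{LP}.

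\section{Cores and Random Pointers}
A \emph{holding rule} specifies, for every set $Y$ and vertex $v$, whether $Y$ \emph{holds} $v$. We require that supersets of a set holding $v$ also hold $v$. For $B\subseteq X$, start from $X$ and repeatedly delete a vertex outside $B$ that the current set does not hold. The result, $\core(X,B)$, is the largest $Y$ with $B\subseteq Y\subseteq X$ that holds every vertex of $Y\setminus B$. We say that $X$ \emph{reduces to} $B$ if $\core(X,B)=B$. This relation is transitive. Deleting in the same order shows that
\begin{equation}\label{restrict}
\text{if $X$ reduces to $B$, then $X\cap Y$ reduces to $B\cap Y$ for every $Y$.}
\end{equation}

Let $r(v)=d(v)-t(v)$. In the \emph{threshold rule}, $Y$ holds $v$ if $d_Y(v)>r(v)$. Thus $v$ cannot be activated while all of $Y$ is inactive, and $S$ is a target set if and only if $V\setminus S$ reduces to $\emptyset$.

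In the \emph{pointer rule}, each $v$ independently picks a uniformly random neighbor $f(v)$, and $Y$ holds $v$ if $f(v)\in Y$. The \emph{trajectory} of $v$ is $v,f(v),f(f(v)),\dots$; it is a simple random walk until it first repeats a vertex. With random thresholds, $Y$ holds $v$ with probability $d_Y(v)/d(v)$ in both rules.

\begin{lemma}\label{chain}
Consider two random holding rules, each independent across the vertices $v$, with the same probabilities $\Pr[Y\text{ holds }v]$. Suppose a deterministic procedure asks questions ``does $Y$ hold $v$?'', and for each $v$ the sets $Y$ it asks about form a chain under inclusion. Then its output has the same distribution under both rules. In particular this is true of $\core(X,B)$ for fixed $X$ and $B$.
\end{lemma}
\begin{proof}
Fix a sequence of answers, which also fixes the questions. For each $v$, let $Y^+$ be the smallest set with answer yes and $Y^-$ the largest with answer no. The answers about $v$ are correct with probability $(\Pr[Y^+\text{ holds }v]-\Pr[Y^-\text{ holds }v])^+$, where a missing first or second term is read as $1$ or $0$. The probability of the sequence is the product of these numbers.
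\end{proof}

\section{The Algorithm for Weighted Target Set Selection}\label{alg}
The algorithm {\sc Scan} receives an order $v_1,\dots,v_n$ and uses the threshold rule. It keeps a set $X$ of inserted vertices and a subset $O\subseteq X$ of \emph{frozen} vertices, on whose influence it no longer relies. A new vertex is bought if the frozen vertices already hold it (Case 1), or if inserting it creates a new obstruction (Case 2). In Case 2 the whole obstruction is frozen, including the vertex just bought. In Case 1 nothing is frozen, so such a purchase creates no new obstacle for later vertices.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{{\sc Scan}$(G,t,v_1,\dots,v_n)$}
$X=O=S=\emptyset$\;
\For{$i=1,\dots,n$}{
 \eIf{$O$ holds $v_i$}{$S=S\cup\{v_i\}$ \tcp*{Case 1}}
 {$X=X\cup\{v_i\}$\;
  $O=\core(X,O)$\;
  \If{$v_i\in O$}{$S=S\cup\{v_i\}$ \tcp*{Case 2}}}
}
\Return $S$
\end{algorithm}

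\begin{example}
Take the complete graph on $v_1,\dots,v_4$ with thresholds $3,3,3,1$. Inserting $v_1$ freezes nothing. Inserting $v_2$ freezes $\{v_1,v_2\}$, so $v_2$ is bought in Case 2. Then $v_3$ is bought in Case 1, and inserting $v_4$ freezes nothing more. The output $\{v_2,v_3\}$ activates $v_4$ and then $v_1$.
\end{example}

Let $V_i=\{v_1,\dots,v_i\}$, and let $X_i,O_i$ be the sets $X,O$ after step $i$. By construction $X_i$ reduces to $O_i$. If $v_i\notin O_i$, then $O_i\subseteq X_{i-1}$, and maximality of $\core(X_{i-1},O_{i-1})$ gives $O_i=O_{i-1}$. So $O$ grows only in Case 2. These facts are true for every holding rule.

\begin{theorem}\label{correct}
For every order and all thresholds, {\sc Scan} returns a target set.
\end{theorem}
\begin{proof}
We show by induction that $X_i\setminus S$ reduces to $\emptyset$. If $v_i\in S$, this set equals $X_{i-1}\setminus S$. Otherwise it reduces by (\ref{restrict}) to $O_i\setminus S$, which is a subset of $X_{i-1}\setminus S$ and so reduces to $\emptyset$. Finally, $X_n\setminus S=V\setminus S$.
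\end{proof}

The order is chosen by means of the next theorem, whose proof takes Sections \ref{weights}--\ref{lower}.

\begin{theorem}\label{local}
There are absolute constants $\gamma_1,\gamma_2>0$ as follows. Given $G$ and a nonempty $W\subseteq V$, one can compute in deterministic polynomial time a positive rational function $h_W$ on $W$ and a number $\Phi_W\ge0$ such that, under random thresholds:
\begin{itemize}
\item[(A)] If $W=V_j$ for some $j$ in a fixed order $v_1,\dots,v_n$, the output $S$ of {\sc Scan} satisfies
$$\Ex\sum_{v\in S\cap W}d(v)h_W(v)\le\gamma_1\Phi_W.$$
\item[(B)] Every target set $S'$, chosen as any function of the thresholds, satisfies
$$\Ex\sum_{v\in S'\cap W}t(v)h_W(v)\ge\Phi_W/\gamma_2.$$
\end{itemize}
\end{theorem}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{{\sc Order}$(G,c)$}
$W=V$; \ $c'=c$; \ $L=0$\;
\For{$j=n,\dots,1$}{
 $\lambda_j=\min_{v\in W}c'(v)/(d(v)h_W(v))$, and let $v_j$ attain the minimum\;
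 \lForEach{$v\in W$}{$c'(v)=c'(v)-\lambda_jd(v)h_W(v)$}
 $L=L+\lambda_j\Phi_W$; \ $W=W\setminus\{v_j\}$\;
}
\Return $v_1,\dots,v_n$ and $L$
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{main}]
Run {\sc Order} and then {\sc Scan}. The output is a target set by Theorem \ref{correct}. In iteration $j$ of {\sc Order} we have $W=V_j$. The residual costs $c'$ stay nonnegative and $c'(v_j)$ becomes zero. Hence $\lambda_j\ge0$ and
$$c(v)=\sum_{j:\,v\in V_j}\lambda_j\,d(v)h_{V_j}(v)\qquad\text{for every }v.$$
The $\lambda_j$ solve this triangular linear system, so they have polynomial bit length and the running time is polynomial. Neither they nor the order depend on $t$. Multiply (A) and (B) for $W=V_j$ by $\lambda_j$ and sum over $j$. This gives $\Ex[c(S)]\le\gamma_1L$ and $\Ex\sum_{v\in S'}c(v)t(v)/d(v)\ge L/\gamma_2$. The two middle inequalities of the theorem hold for every $t$.
\end{proof}

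\section{The Weights}\label{weights}
Fix $W$ for the rest of the paper. Vectors and matrices are indexed by $W$, and $u\sim v$ means that $u,v\in W$ are adjacent. Products, quotients and inequalities of vectors are taken coordinatewise. The degree $d(v)$ is still the degree in $G$. Let $A$ be the adjacency matrix of the subgraph induced by $W$.

For a vector $m\ge d+\one$, the \emph{$m$-walk} moves from $u$ to each neighbor in $W$ with probability $1/m(u)$, and dies with the remaining probability. Put
$$M={\rm diag}(m),\qquad P=M^{-1}A,\qquad g=(M-A)^{-1},\qquad N=\sum_{l\ge1}P^l=gA=gM-I.$$
The matrix $g$ is symmetric, positive definite and nonnegative. Also $g\one\le\one$, because $(M-A)\one\ge\one$. The entry $N(u,z)$ is the expected number of visits to $z$ at positive times by the walk from $u$, and $m(u)N(u,z)=m(z)N(z,u)$. Define
$$Z(v)=m(v)N(v,v)=\sum_{u\sim v}N(u,v)=(AgA)(v,v),\qquad h=g(\one+Z),\qquad\Phi=\ip hZ.$$
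The three expressions for $Z(v)$ agree since $MN=A+AN$ and $A(v,v)=0$. We will use the immediate relations
\begin{equation}\label{basic}
h=Ph+\frac{\one+Z}m,\qquad \max\{g(v,v),N(v,v),(gZ)(v)\}\le h(v),\qquad\sum_{u\sim v}\frac1{m(u)}\le Z(v)\le d(v).
\end{equation}

\subsection{Intersections of two walks}
For $k=\one$, the next lemma bounds the expected number of intersections of two independent walks from $u$ by $3h(u)$. We need a weighted form.

\begin{lemma}\label{meet}
If $k\ge0$ and $Pk\le k$, then for every $u\in W$,
$$\sum_zN(u,z)^2k(z)\le3h(u)\,(Pk)(u).$$
\end{lemma}
\begin{proof}
We may assume $k>0$, by adding a constant that tends to zero. Let $\alpha(z)=P(u,z)$, $a=g\alpha$, $s=a/k$ and $\rho=\ip\alpha k=(Pk)(u)$. Since $N=PgM$,
$$N(u,z)=m(z)a(z)=\alpha(z)+\sum_{w\sim z}a(w)=b(z)+q(z),$$
where
$$b(z)=\sum_{w\sim z}\min\{a(w),s(z)k(w)\},\qquad q(z)=\alpha(z)+\sum_{w\sim z}\big(a(w)-s(z)k(w)\big)^+.$$

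To bound $b(z)$, let $\varphi=\min\{a,s(z)k\}$. Both $(M-A)a$ and $(M-A)k$ are nonnegative, hence so is $(M-A)\varphi$. Therefore
$$\ip\varphi{(M-A)\varphi}\le\ip a{(M-A)\varphi}=\ip\alpha\varphi\le s(z)\rho.$$
As $b(z)=(A\varphi)(z)$, the Cauchy--Schwarz inequality gives $b(z)^2\le(AgA)(z,z)\,\ip\varphi{g^{-1}\varphi}\le Z(z)s(z)\rho$. Thus
\begin{equation}\label{bpart}
\sum_zb(z)^2k(z)\le\rho\ip aZ.
\end{equation}

To bound $q$, let $\prec$ be a linear order of $W$ by nonincreasing $s$, and put $\theta(w,z)=a(w)-s(z)k(w)$. For $w\prec z$ we have $0\le\theta(w,z)\le a(w)$, and for $z\prec w$ we have $\theta(w,z)\le0$. The flow $k(z)\theta(w,z)=a(w)k(z)-a(z)k(w)$ is antisymmetric, and its net value out of $w$ is
$$a(w)(Ak)(w)-k(w)(Aa)(w)\le k(w)\big(m(w)a(w)-(Aa)(w)\big)=\alpha(w)k(w).$$
For $w\prec z$, consider the partial sums $q_w(z)=\alpha(z)+\sum_{w'\sim z,\,w'\preceq w}\theta(w',z)$ of $q(z)$. Summing the net flow over all $w'\preceq w$ gives $\sum_{z\succ w}k(z)q_w(z)\le\rho$. Telescoping the squares of the partial sums gives $q(z)^2\le\alpha(z)^2+2\sum_{w\sim z,\,w\prec z}a(w)q_w(z)$. Since $\alpha(z)\le1/m(u)$, we get
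\begin{equation}\label{qpart}
\sum_zq(z)^2k(z)\le\rho/m(u)+2\rho\ip a\one.
\end{equation}
Finally use $(b+q)^2\le3b^2+\frac32q^2$ and $\ip a{\one+Z}=(Ph)(u)$. By (\ref{basic}), (\ref{bpart}) and (\ref{qpart}), the sum in the lemma is at most $3\rho\,((Ph)(u)+1/m(u))\le3\rho h(u)$.
\end{proof}

\subsection{The choice of $m$}
\begin{lemma}\label{choice}
One can compute in polynomial time an integer vector $m\ge d+\one$ such that, for every $v\in W$,
$$h(v)\le\tfrac1{100},\qquad h(v)\ge\tfrac1{400}\ \text{ if }m(v)>d(v)+1,\qquad m(v)\le1200\,d(v).$$
\end{lemma}
\begin{proof}
Let $\Psi=\ip{\one+Z}h$, and let $\partial$ be the derivative with respect to $m(v)$, viewed as a real variable. Then $\partial g(x,z)=-g(x,v)g(v,z)$ and $\partial Z(z)=-N(v,z)^2$. Lemma \ref{meet}, with $k=h$ and with $k=g(\cdot,v)$, gives
\begin{align*}
-\partial\Psi&=h(v)^2+2\sum_zN(v,z)^2h(z)\in[h(v)^2,\,7h(v)^2],\\
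-\partial h(v)&=g(v,v)h(v)+\sum_zN(v,z)^2g(z,v)\in[0,\,4h(v)^2].
\end{align*}
So $1/h(v)$ moves by at most $4$ while $m(v)$ moves by $1$.

Start from $m=d+\one$ and repeat the following steps while one of them applies. If some $v$ has $h(v)>1/100$, increase $m(v)$ by $1$. If some $v$ has $h(v)<1/400$ and $m(v)>d(v)+1$, decrease $m(v)$ by $1$. An increase lowers $\Psi$ by at least $104^{-2}>9\cdot10^{-5}$. A decrease raises it by at most $7\cdot396^{-2}<5\cdot10^{-5}$. Hence each step lowers $\Psi+7\cdot10^{-5}\sum_vm(v)$ by at least $2\cdot10^{-5}$. This quantity is positive and initially $O(n^3)$, so there are $O(n^3)$ steps, each needing one matrix inversion.

At the end the first two properties hold. Moreover $m(v)h(v)=1+Z(v)+(Ah)(v)\le3d(v)$. This gives the third property when $m(v)>d(v)+1$, and otherwise it is trivial.
\end{proof}

From now on $m$ is this vector, and we set $h_W=h$ and $\Phi_W=\Phi$. For $K\ge400$ let $H_K=\min\{\one,Kh\}$.

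\begin{lemma}\label{cap}
The vector $H=H_K$ satisfies $dH\ge\one$ and $AH\le dH$. If $H(v)<1$, then $(dH-AH)(v)\ge1$. Furthermore $\sum_v(AH)(v)/d(v)\le1200K\Phi$.
\end{lemma}
\begin{proof}
The first two claims are clear where $H(v)=1$. If $H(v)<1$, then $m(v)=d(v)+1$, so $(dH-AH)(v)\ge K(dh-Ah)(v)=K(1+Z(v)-h(v))\ge1$. For the last claim, (\ref{basic}) and Lemma \ref{choice} give $\sum_wH(w)\sum_{v\sim w}1/d(v)\le1200\ip HZ\le1200K\Phi$.
\end{proof}

\section{The Cost of the Algorithm}\label{upper}
{\sc Scan} may ask about incomparable sets for the same vertex, so Lemma \ref{chain} does not apply to it directly. However, its outcome can be verified with chains only.

\begin{lemma}\label{same}
For a fixed order, the output of {\sc Scan} has the same distribution under random thresholds as under the pointer rule.
\end{lemma}
\begin{proof}
The \emph{record} of a run consists of the set $R$ of vertices bought in Case 1 and the sets $\emptyset=O_0\subseteq\dots\subseteq O_n$. It determines the output. Fix a candidate record and put $X_i=V_i\setminus R$. We may assume that $O_i\subseteq X_i$, and that $O_i=O_{i-1}$ unless $v_i\in O_i$. We claim that, for any holding rule, the candidate is the actual record if and only if:
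\begin{itemize}
\item[(a)] $O_{i-1}$ holds $v_i$ when $v_i\in R$, and does not hold $v_i$ when $v_i\in O_i$;
\item[(b)] when $v_i\in O_i$, the set $O_i$ holds every vertex of $O_i\setminus O_{i-1}$, and $O_i\setminus\{v_i\}$ reduces to $O_{i-1}$;
\item[(c)] $X_n$ reduces to $O_n$.
\end{itemize}
These conditions are necessary. For the last part of (b), apply (\ref{restrict}) to $O_i\setminus\{v_i\}\subseteq X_{i-1}$.

Conversely, assume (a)--(c) and fix $i$. By (c) and (\ref{restrict}), $X_i$ reduces to $X_i\cap O_n$. For $j>i$ we have $v_j\notin X_i$, so $X_i\cap O_j$ reduces to $X_i\cap O_{j-1}$ by (b) and (\ref{restrict}). Hence $X_i$ reduces to $O_i$, and with (b) this gives $\core(X_i,O_{i-1})=O_i$. If $v_i\notin R\cup O_i$, then $v_i$ is deleted in this reduction while $O_{i-1}$ is present, so $O_{i-1}$ does not hold it. Together with (a), this shows by induction that the run follows the record.

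To check (a)--(c), we ask one question for each vertex of $R$. For $v_i\in O_i$ we ask about $O_i$ and $O_{i-1}$. For any other vertex of $O_i\setminus O_{i-1}$ we ask about $O_i$ and then about the shrinking sets of the reduction in (b). The remaining vertices are questioned only in (c). By Lemma \ref{chain}, the record has the same probability under both rules.
\end{proof}

In the rest of this section $H=H_{400}$. Since $AH\le dH$, optional stopping gives the following fact.
\begin{itemize}
\item[($*$)] Run a simple random walk on $G$ from $z\in W$, kill it when it leaves $W$, and stop it at any stopping time. The expected value of $H$ at the stopping place is at most $H(z)$, where killed or unstopped walks count as zero.
\end{itemize}
Below, $C$ ranges over the directed simple cycles in $W$, including those of length two, which use one edge in both directions. Let $p(C)=\prod_{v\in C}1/d(v)$ be the probability that the pointers form $C$, and let
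$$\Sigma=\sum_Cp(C)\sum_{z\in C}d(z)H(z).$$

\begin{lemma}\label{cycles}
If $W=V_j$ for some $j$, then $\Ex\sum_{v\in S\cap W}d(v)H(v)\le2\Sigma$.
\end{lemma}
\begin{proof}
By Lemma \ref{same} we may use the pointer rule. Suppose Case 2 occurs at step $i$. By (b), each vertex of $O_i\setminus O_{i-1}$ other than $v_i$ points to $v_i$ or to a vertex deleted before it in the reduction. So its trajectory reaches $v_i$ inside $V_i$. By (a) and (b), $f(v_i)\in O_i\setminus O_{i-1}$. Hence $v_i$ lies on a pointer cycle $C$ and is the vertex of $C$ with the largest index. The vertices of $W$ bought in Case 2 therefore contribute at most $\Sigma$.

A vertex $u_0\in W$ bought in Case 1 points into $O_i\setminus O_{i-1}$ for an earlier step $i$. Let $C$ be the cycle of that step. The pointers then form a simple path $u_0,u_1,\dots,u_l=z$ that meets $C$ only in $z$, with $u_0\notin V_i$ and $u_1,\dots,u_l\in V_i$. For a given cycle and path, the probability of this, multiplied by $d(u_0)H(u_0)$, is
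$$p(C)\,d(z)\,H(u_0)\prod_{e=1}^l\frac1{d(u_e)}.$$
The product is the probability that a simple random walk from $z$ follows the path backwards, in which case $u_0$ is its first vertex outside $V_i$. The index $i$ is determined by $C$. By ($*$), the sum over all paths for given $C$ and $z$ is at most $p(C)d(z)H(z)$. So Case 1 also contributes at most $\Sigma$.
\end{proof}

\begin{lemma}\label{through}
For every $v\in W$, \ $\sum_{C\ni v}p(C)\sum_{z\in C}d(z)H(z)\le3(AH)(v)$.
\end{lemma}
\begin{proof}
Consider first the terms with $z=v$. The number $p(C)d(v)$ is the probability that a walk from the successor of $v$ on $C$ follows $C$ to $v$. By ($*$) these terms sum to at most $\sum_{x\sim v}H(x)=(AH)(v)$.

For $z\ne v$, deleting $v$ from $C$ leaves an ordered pair of paths to $z$, starting at some $x,x'\sim v$ and sharing only $z$. Either path may consist of $z$ alone. The pair determines $(C,z)$, and the pointers follow both paths with probability $p(C)d(z)d(v)$. Suppose they do. The trajectory of $z$ enters at most one of the two paths at a vertex other than $z$, because after entering one it returns to $z$ and repeats. So $z$ is the first vertex on the trajectory of $x$ that lies on the trajectory of $x'$, or the same is true with $x$ and $x'$ exchanged.

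For fixed $x,x'$, condition on the trajectory of $x'$ and apply ($*$) to the walk from $x$. This bounds the expected contribution $H(z)$ of the first alternative by $H(x)$. The second is bounded by $H(x')$. Thus the terms with $z\ne v$ sum to at most $d(v)^{-1}\sum_{x,x'\sim v}(H(x)+H(x'))\le2(AH)(v)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(A)]
Since $h\le H$, by Lemma \ref{cycles} it is enough to show that $\Sigma=O(\Phi)$. Let $\mu=m-d$ and $J=(AH)/d$. For every cycle,
$$p(C)\le\prod_{v\in C}\frac1{m(v)}+p(C)\sum_{v\in C}\frac{\mu(v)}{m(v)}.$$
The first term, summed over the cycles through $z$, is at most $N(z,z)$. With Lemma \ref{through} this gives $\Sigma\le\ip HZ+3\ip\mu J$.

From $J\le H$ we get $AJ\le AH=dJ$, that is, $\mu J\le(M-A)J$. Hence $\ip{\mu h}J\le\ip h{(M-A)J}=\ip{\one+Z}J$. Lemma \ref{choice} gives $\mu\le\one+400\mu h$, so $\ip\mu J\le401\ip{\one+Z}J$. Finally $\ip ZJ\le\ip ZH\le400\Phi$, and $\ip\one J=O(\Phi)$ by Lemma \ref{cap}.
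\end{proof}

\section{The Cost of an Optimal Target Set}\label{lower}
For $Q\subseteq V$, let $e(Q)$ be the number of edges inside $Q$, and call $\ex(Q)=e(Q)-\sum_{v\in Q}r(v)$ the \emph{excess} of $Q$. If $S'$ is a target set, $Q\setminus S'$ reduces to $\emptyset$ under the threshold rule. Each vertex $v$ has at most $r(v)$ remaining neighbors when it is deleted, so $\ex(Q\setminus S')\le0$. Therefore
\begin{equation}\label{count}
\ex(Q)\le\sum_{v\in S'\cap Q}\big(d_Q(v)-r(v)\big)\le\sum_{v\in S'\cap Q}\frac{t(v)}{d(v)}\,d_Q(v).
\end{equation}
We construct a random $Q\subseteq W$ with expected excess $\Omega(\Phi)$ in which the degrees $d_Q(v)$ rarely exceed a constant times $d(v)h(v)$. It is the intersection of a core, which supplies the excess, with a set of independently chosen vertices, which controls the degrees.

\subsection{A damped core}
Let $\beta=Z/(10h)$ and $m'=m+\beta$. Let $y(u)$ be the probability that the $m'$-walk from $u$ visits some vertex twice.

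\begin{lemma}\label{repeat}
We have $y\le h$ and $\ip{\one+Z}y\ge\Phi/2$.
\end{lemma}
\begin{proof}
Let $x_0,x_1,\dots$ be an $m$-walk. Given the walk, mark each time $l$ independently with probability $\beta(x_l)/m'(x_l)\le\beta(x_l)/m(x_l)$. The walk stopped at its first marked time is an $m'$-walk. A \emph{return} is a pair $i<j$ with $x_i=x_j$. From the start $u$, the expected number of returns is $\sum_z(gM)(u,z)N(z,z)=(gZ)(u)\le h(u)$. This proves $y\le h$.

Now sum all expectations over the start $u$, with weights $1+Z(u)$. The total number of visits to $w$ is then $m(w)h(w)$, and the total number of returns is $\Phi$. Call a return $(i,j)$ \emph{good} if no time $l<j$ is marked and no return $(i',j')$ has $j'<j$. A walk has at most one good return, and if it has one then the stopped walk repeats a vertex. So $\ip{\one+Z}y$ is at least the number of good returns. The table lists the ways in which $(i,j)$ can fail to be good. Its middle column bounds the number of such returns, by the Markov property and the identity $m(z)N(z,w)=m(w)N(w,z)$.
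\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Reason & Bound on the count & At most\\ \hline
a marked time $l\le i$ & $\sum_w\beta(w)h(w)(gZ)(w)$ & $\Phi/10$\\
a marked time $i<l<j$ & $\sum_w\beta(w)\sum_zN(w,z)^2h(z)$ & $3\Phi/10$\\
a return with $j'\le i$ & $\sum_wZ(w)h(w)(gZ)(w)$ & $\Phi/100$\\
a return with $i<i'<j'<j$ & $\sum_wZ(w)\sum_zN(w,z)^2h(z)$ & $3\Phi/100$\\
a return with $i=i'<j'<j$ & $\sum_wZ(w)h(w)N(w,w)$ & $\Phi/100$\\
a return with $i'<i<j'<j$ & $\sum_wm(w)h(w)\sum_zN(w,z)^2N(z,w)$ & $3\Phi/100$\\ \hline
\end{tabular}
\end{center}
The last column uses (\ref{basic}) together with $\sum_w\beta(w)h(w)^2=\Phi/10$ and $\sum_wZ(w)h(w)^2\le\Phi/100$. It also uses Lemma \ref{meet}, with $k=h$ in rows two and four and with $k=N(\cdot,w)$ in row six. The column sums to $0.48\,\Phi$.
\end{proof}

Generate the thresholds from independent uniform variables $\xi(v)\in[0,1)$ by $r(v)=\lfloor d(v)\xi(v)\rfloor$. In the \emph{damped rule} on $W$, a set $Y\subseteq W$ holds $v$ if $\xi(v)<d_Y(v)/m'(v)$. Under this rule let
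$$U=\core(W,\emptyset),\qquad U^v=\core(W,\{v\}),\qquad U^{uv}=\core(W,\{u,v\}),$$
and put $F_u=d_{U^u}(u)/m'(u)$ and $F^v_u=d_{U^{uv}}(u)/m'(u)$ for $u\ne v$. The sets $U^u$ and $U^{uv}$ do not depend on $\xi(u)$, and $U\subseteq U^u\subseteq U^{uv}$. By maximality of cores,
\begin{equation}\label{pin}
u\in U\iff\xi(u)<F_u\iff U=U^u,\qquad\qquad u\in U^v\iff\xi(u)<F^v_u.
\end{equation}
In the matching pointer rule, each $v\in W$ points to each neighbor in $W$ with probability $1/m'(v)$, and nowhere otherwise. There a vertex belongs to $\core(W,B)$ if and only if its trajectory meets $B$ or repeats a vertex. Lemma \ref{chain} thus gives $\Ex F_u=\Pr[u\in U]=y(u)$.

\begin{lemma}\label{pivot}
For $u\sim v$, \ $\Ex\big[\xi(u)\,\one_{\{u\in U^v\setminus U\}}\big]\le4h(u)N(u,v)$.
\end{lemma}
\begin{proof}
By (\ref{pin}), the left side equals $\frac12\Ex(F_u^v)^2-\frac12\Ex F_u^2$. Each term involves a single core, so both may be computed in the pointer rule. There too $F_u\le F_u^v$, and the difference is at most
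\begin{equation}\label{pairs}
\Ex[(F_u^v-F_u)F_u^v]=\frac1{m'(u)^2}\sum_{x,x'\sim u}\Pr[x\in U^{uv}\setminus U^u,\ x'\in U^{uv}].
\end{equation}
If $x\in U^{uv}\setminus U^u$, the pointers form a simple path $\pi$ from $x$ to $v$ that avoids $u$. Condition on the pointers forming $\pi$. For $x'\in U^{uv}$, the trajectory of $x'$ must meet $\pi$, meet $u$, or repeat a vertex, and until then it is a fresh $m'$-walk. Viewing $x'$ as the first step of a walk from $u$, we get
$$\frac1{m'(u)}\sum_{x'\sim u}\Pr[x'\in U^{uv}\mid\pi]\le y(u)+\sum_{z\in\pi}N(u,z).$$
Next, $\Pr[\pi]/m'(u)$ is at most the probability that the $m$-walk from $u$ steps to $x$ and follows $\pi$. These probabilities sum to at most $N(u,v)$ over all $x$ and $\pi$. Over the paths containing $z$ they sum to at most $N(u,z)k(z)$, where $k=(I+N)(\cdot,v)$. Note that $Pk=N(\cdot,v)\le k$. By Lemmas \ref{repeat} and \ref{meet}, the quantity (\ref{pairs}) is at most
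$$h(u)N(u,v)+\sum_zN(u,z)^2k(z)\le4h(u)N(u,v).$$
\end{proof}

\subsection{Truncating the core}
For $K\ge400$ write $H=H_K$, and let $T=\{v\in W:\xi(v)<H(v)\}$ and $Q=U\cap T$.

\begin{lemma}\label{excess}
For some $K\in[400,\,400e^{640}]$, depending only on $G$ and $W$, we have $\Ex[\ex(Q)]\ge\Phi/320$.
\end{lemma}
\begin{proof}
Write
\begin{equation}\label{split}
2\,\ex(Q)=\sum_{v\in Q}\big(d_U(v)-2r(v)\big)-\sum_{v\in Q}d_{U\setminus T}(v),
\end{equation}
and let $\omega(v)=\Pr[v\in U\setminus T]=\Ex(F_v-H(v))^+$.

\smallskip\noindent\emph{The first sum.} Fix $v$, condition on all $\xi(u)$ with $u\ne v$, and drop $v$ from the notation. Let $\phi=\min\{F,H\}$ and $x=d\phi$. By (\ref{pin}), $v\in Q$ exactly when $\xi<\phi$, and then $d_U(v)=m'F$. So the conditional expected contribution of $v$ is
$$D=\phi\,m'F-\frac2d\int_0^x\lfloor s\rfloor\,ds.$$
We claim that
\begin{equation}\label{gain}
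D\ge dH(F-H)^++\tfrac12\phi(1+\beta F).
\end{equation}
If $x\ge1$, then $2\int_0^x\lfloor s\rfloor ds=x^2-x+\{x\}(1-\{x\})\le x(x-\frac34)$, where $\{x\}$ is the fractional part. Since $m'\ge d+\beta$, we get $D\ge d\phi(F-\phi)+\phi(\beta F+\frac34)$. This implies (\ref{gain}), because $\phi(F-\phi)=H(F-H)^+$. If $x<1$, then $\phi=F<H$ because $dH\ge1$, and $D=\phi\,m'F$. Either $F=0$, or $m'F$ is a positive integer and so at least $\max\{1,\beta F\}$. Again (\ref{gain}) follows.

Now $\Ex\phi=y-\omega$. Also $H\ge h$ gives $\phi F\ge F\min\{F,h\}\ge hF-h^2/4$, so $\Ex[\beta\phi F]\ge Z(y-h/4)/10$. The first sum in (\ref{split}) therefore has expectation at least
$$\ip{dH}\omega+\tfrac12\ip\one{y-\omega}+\tfrac1{20}\ip Zy-\tfrac1{80}\Phi.$$

\noindent\emph{The second sum.} If $v\in Q$, then $\xi(v)<H(v)$ and $U=U^v$. For $u\sim v$, the event $u\in U^v\setminus T$ is independent of $\xi(v)$. So the second sum has expectation at most
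$$\sum_v\sum_{u\sim v}H(v)\Pr[u\in U^v\setminus T]=\ip{AH}\omega+\ell(K),$$
where $\ell(K)=\sum_v\sum_{u\sim v}H(v)\Pr[u\in U^v\setminus U,\ u\notin T]$.

Since $\omega(v)=0$ when $H(v)=1$, Lemma \ref{cap} gives $\ip{dH-AH}\omega\ge\ip\one\omega$. Combining the two estimates and using Lemma \ref{repeat},
$$2\,\Ex[\ex(Q)]\ge\tfrac1{20}\ip{\one+Z}y-\tfrac1{80}\Phi-\ell(K)\ge\tfrac1{80}\Phi-\ell(K).$$

\noindent\emph{The choice of $K$.} The sets $U$ and $U^v$ do not depend on $K$. We have $H(v)/K\le h(v)$, and $u\notin T$ implies $K\le\xi(u)/h(u)$. By Lemma \ref{pivot},
$$\int_{400}^\infty\ell(K)\frac{dK}K\le\sum_v\sum_{u\sim v}\frac{h(v)}{h(u)}\,\Ex\big[\xi(u)\one_{\{u\in U^v\setminus U\}}\big]\le4\sum_vh(v)\sum_{u\sim v}N(u,v)=4\Phi.$$
Hence $\ell(K)\le\Phi/160$ for some $K$ in the stated interval, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}(B)]
Take $K$ from Lemma \ref{excess} and let $\Lambda=192000K$. The variable $d_T(v)$ is a sum of independent indicators, and it is independent of the event $v\in T$. Its mean is $(AH)(v)\le d(v)H(v)$, and its variance is at most its mean. The inequality $x\le b+x^2/(4b)$, with $b=\Lambda d(v)H(v)$, gives
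$$d_Q(v)\le d_T(v)\le(1+\Lambda)d(v)H(v)+\frac{\big(d_T(v)-(AH)(v)\big)^2}{4\Lambda d(v)H(v)}.$$
Insert this in (\ref{count}). For every outcome and every target set $S'$,
$$\ex(Q)\le(1+\Lambda)K\sum_{v\in S'\cap W}t(v)h(v)+\sum_{v\in T}\frac{\big(d_T(v)-(AH)(v)\big)^2}{4\Lambda d(v)H(v)}.$$
The last sum does not involve $S'$. By Lemma \ref{cap}, its expectation is at most
$$\frac1{4\Lambda}\sum_v\frac{(AH)(v)}{d(v)}\le\frac{300K\Phi}\Lambda=\frac\Phi{640}.$$
With Lemma \ref{excess} we obtain $\Ex\sum_{v\in S'\cap W}t(v)h(v)\ge\Phi/(640(1+\Lambda)K)$. Since $K\le400e^{640}$, this proves (B) with an absolute constant $\gamma_2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABW} E. Ackerman, O. Ben-Zwi, and G. Wolfovitz. Combinatorial model and bounds for target set selection. {\em Theoretical Computer Science}, 411:4017--4022, 2010.
\bibitem{BBF} V. Bafna, P. Berman, and T. Fujito. A 2-approximation algorithm for the undirected feedback vertex set problem. {\em SIAM Journal on Discrete Mathematics}, 12(3):289--297, 1999.
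\bibitem{BE} R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. {\em Annals of Discrete Mathematics}, 25:27--46, 1985.
\bibitem{CNW} M. Charikar, Y. Naamad, and A. Wirth. On approximating target set selection. In {\em APPROX/RANDOM}, 2016.
\bibitem{Chen} N. Chen. On the approximability of influence in social networks. {\em SIAM Journal on Discrete Mathematics}, 23(3):1400--1415, 2009.
\bibitem{CMCF} L. Cianfanelli, S. Messina, G. Como, and F. Fagnani. Optimal interventions on the linear threshold model in large-scale networks. arXiv:2605.11337, 2026.
\bibitem{CGRV} G. Cordasco, L. Gargano, A. A. Rescigno, and U. Vaccaro. Optimizing spread of influence in weighted social networks via partial incentives. arXiv:1512.06372, 2015.
\bibitem{Dem} E. D. Demaine, M. Hajiaghayi, H. Mahini, D. L. Malec, S. Raghavan, A. Sawant, and M. Zadimoghaddam. How to influence people with partial incentives. In {\em WWW}, pages 937--948, 2014.
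\bibitem{ER} S. Ehard and D. Rautenbach. On some tractable and hard instances for partial incentives and target set selection. arXiv:1805.10086, 2018.
\bibitem{FK} U. Feige and S. Kogan. Target set selection for conservative populations. arXiv:1909.03422, 2019.
\bibitem{FKR} U. Feige, M. Krivelevich, and D. Reichman. Contagious sets in random graphs. arXiv:1602.01751, 2016.
\bibitem{GBLV} A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian. Approximation analysis of influence spread in social networks. arXiv:1008.2005, 2010.
\bibitem{GS} A. Guggiola and G. Semerjian. Minimal contagious sets in random regular graphs. {\em Journal of Statistical Physics}, 158(2):300--358, 2015.
\bibitem{KKT} D. Kempe, J. Kleinberg, and \'E. Tardos. Maximizing the spread of influence through a social network. In {\em KDD}, pages 137--146, 2003.
\bibitem{LP} R. Lyons and Y. Peres. {\em Probability on Trees and Networks}. Cambridge University Press, 2016.
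\bibitem{STY} G. Schoenebeck, B. Tao, and F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. arXiv:2002.11679, 2020.
\end{thebibliography}

\end{document}
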